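\documentclass[12pt,leqno]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\T}{\mathbb T}
\newcommand{\B}{\mathbb B}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Existence of the vanishing discount limit\\
for polyhedral games on tori\\ in continuous and discrete time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
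\maketitle

\begin{abstract}
In optimal control, a uniform cluster point of the rescaled discounted
values is known to be the supremum of the directions of sub-invariant
half-lines, and is therefore unique. The argument rests on a concavity
property which is lost with two players. We consider zero-sum differential
games on a torus of any dimension, with velocities independent of the state
and a continuous running cost. The control sets are either finite, or are
polytopes on which the velocity is affine. We prove that the rescaled
discounted and finite horizon values converge uniformly to a common limit,
and that this limit is again the supremum of the directions of
(semicontinuous) sub-invariant half-lines. No controllability, convexity or
non-resonance condition is imposed, and the limit need not be constant.
In discrete time we prove the same for deterministic turn-based games in
which finitely many actions rotate a torus, and we obtain stationary
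strategies that are nearly optimal in all long horizons. A uniform value
exists, more generally, when the actions are commuting nonexpansive maps
of a compact metric space. For general compact control sets the limit may
fail to exist.
\end{abstract}

\section{Introduction}

Let two players steer a point of the torus $\T^n=\R^n/\Z^n$ according to
\begin{equation}\label{eq:state}
X'(t)=f\big(a(t),b(t)\big),\qquad X(0)=x .
\end{equation}
One of them chooses $a(t)\in A$ to minimize, and the other $b(t)\in B$ to
maximize, the cost $\int_0^\infty e^{-\la t}L(X(t),a(t),b(t))\,dt$. Here
$A,B$ are compact and $f,L$ are continuous. If the minimizer may react to
the current control of the opponent, the value $V_\la$ is the viscosity
solution of
\begin{equation}\label{eq:HJ}
\la V_\la+H(x,-\nabla V_\la)=0\qquad(x\in\T^n),
\end{equation}
where
\begin{equation}\label{eq:H}
H(x,p)=\min_{b\in B}\max_{a\in A}\big\{\ip{f(a,b)}{p}-L(x,a,b)\big\}.
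\end{equation}
The family $\{\la V_\la\}_{\la>0}$ is equicontinuous, and we ask whether it
has only one cluster point as $\la\to0^+$. In general $H$ is neither convex
nor coercive, and cluster points are not constant.

The same question arises in discrete time for the Shapley operator
\begin{equation}\label{eq:T}
Tu(x)=\max_{b\in B}\min_{a\in A}\big\{L(x,a,b)+u(\tau_{ab}x)\big\},
\end{equation}
where $A,B$ are finite and the maps $\tau_{ab}$ are, for instance,
rotations of $\T^n$. For finitely many states it is settled by Kohlberg's
theorem \cite{Ko}: a piecewise affine nonexpansive map of $\R^d$ has an
invariant half-line, that is, $T(u+sv)=u+(s+1)v$ for all $s\geq0$, and $v$
is the limit value. On a torus, invariant half-lines need not exist.
Cannarsa, Gaubert, Mendico and Quincampoix \cite{CGMQ} showed that for
\emph{one} player the inequality $T(u+sv)\geq u+(s+1)v$ is the right
substitute. Every uniform cluster point is the supremum of the directions
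$v$ of such sub-invariant half-lines, and a system of Hamilton--Jacobi
inequalities plays the same role in continuous time. Their proof of this
formula uses the concavity of $T$, or the convexity of $H$.

We prove that the formula holds for two players when concavity is replaced
by Kohlberg's assumption of polyhedrality. Suppose that $A,B$ are finite,
or that they are polytopes and $f$ is affine. Then, in every dimension and
for every continuous $L$, the functions $\la V_\la$ and the finite horizon
averages converge uniformly to the same limit. This limit is the supremum
of the directions of sub-invariant half-lines, and the infimum of the
directions of super-invariant ones (Theorem~\ref{th:cont}). Under Isaacs'
condition, each player has nearly optimal strategies which do not depend on
the horizon (Corollary~\ref{cor:unif}). Theorem~\ref{th:disc} gives the
analogous results for \eqref{eq:T} with arbitrary rotations, and there the
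strategies are stationary. Corollary~\ref{cor:comm} extends the existence
of the limit and of the uniform value to commuting nonexpansive maps
$\tau_{ab}$ of a compact metric space. Unlike in \cite{CGMQ}, our
half-lines consist of bounded semicontinuous functions. For general compact
control sets, convergence can fail already on $\T^2$
(Example~\ref{ex:counter}).

For one player, the limit exists under a general nonexpansivity condition,
by Quincampoix and Renault \cite{QR}. For nonexpansive games, Cannarsa and
Quincampoix \cite{CQ} obtained compactness, and convergence when the
Hamiltonian is radially nondecreasing. That monotonicity usually fails for
\eqref{eq:H}. Conditions for a constant limit are given in
\cite{AL,AB,Ho}. The work closest to ours in continuous time is that of
Cardaliaguet \cite{Ca}, on noncoercive nonconvex Hamiltonians
$H(p)-\ell(x)$ in dimension two. He obtains a constant limit under
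non-resonance conditions, and a possibly nonconstant one in a resonant
case. In discrete time, finite state spaces are treated in
\cite{EM,Ko,BGV}. Venel \cite{Ve} proved that deterministic games with
finitely many actions have a uniform value if the transitions commute and
are nonexpansive for the $\ell^1$ norm of $\R^m$. He allows simultaneous
moves, which we do not, but his assumption on the norm excludes irrational
rotations.

Let us describe the difficulty. A $\la$-optimal strategy of the maximizer
lets $\la V_\la$ decrease along the play at a rate of order $\la$, and a
more patient opponent might accumulate this loss. We stop the loss with a
\emph{barrier}: a set in which the maximizer can stay forever while keeping
the average payoff. Barriers are built by Perron's method \cite{Is} and by
induction on the dimension. The main new tool is
Proposition~\ref{pr:flat}. It says that, after a suitable small
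translation, the set where Perron's method might get stuck lies in
\emph{finitely many} pieces of parallel hyperplanes. These hyperplanes may
be dense in the torus, but only a compact part of them is involved. This is
why no arithmetic condition is needed.

Section~\ref{sec:prelim} contains the assumptions and the definition of
half-lines. Barriers are constructed in Section~\ref{sec:barriers}, for
continuous and discrete time at once. Sections~\ref{sec:cont}
and~\ref{sec:disc} give the main results, and Section~\ref{sec:ex} the
examples. A covering lemma for convex functions is proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

We write $\B_r$ for the closed Euclidean ball of radius $r$ about the
origin, $\|\cdot\|$ for the sup-norm, and $\dom w=\{w>-\infty\}$. For
$x\in\dom w$, the superdifferential $\partial^+w(x)$ is the set of vectors
$p$ such that $w(x+\xi)\leq w(x)+\ip p\xi+o(|\xi|)$.

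\subsection{Assumptions}

\begin{definition}
A Hamiltonian is \emph{finite} if it has the form \eqref{eq:H} with $A,B$
finite and $L$ continuous. It is \emph{polyhedral} if it is a uniform
limit, on the whole of $\T^n\times\R^n$, of finite Hamiltonians.
\end{definition}

\begin{lemma}\label{lem:poly}
\begin{itemize}
\item[$(a)$] If $A,B$ are convex polytopes, $f$ is affine and $L$ is
continuous, then \eqref{eq:H} is polyhedral.
\item[$(b)$] If $H$ is polyhedral, so is $\check H(x,p):=-H(x,-p)$.
\end{itemize}
\end{lemma}

\begin{proof}
$(a)$ Triangulate $A$ and $B$ with mesh $\delta$, and let $\omega$ be a
modulus of continuity of $L$. An affine function attains its extrema over a
simplex at vertices. So restricting $a$ to the vertices changes the inner
maximum by at most $\omega(\delta)$, for every $p$. The new maximum is the
sum of an affine function of $b$ and of a function with modulus $\omega$.
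Hence the same argument applies to $b$.

$(b)$ For finite sets,
$\max_b\min_a g(a,b)=\min_{\sigma:B\to A}\max_b g(\sigma(b),b)$.
\end{proof}

\subsection{Hamilton--Jacobi equation and half-lines}

A polyhedral Hamiltonian is uniformly continuous on $\T^n\times\R^n$.
Therefore the comparison principle holds for bounded semicontinuous sub-
and supersolutions of \eqref{eq:HJ} and of
\begin{equation}\label{eq:evol}
\partial_tV+H(x,-\nabla V)=0,\qquad V(0,\cdot)=0,
\end{equation}
and both problems have a unique continuous solution \cite{BCD,CIL}.
Comparing $V_\la$ with constants and with its own translates shows that
$\{\la V_\la\}$ is bounded and equicontinuous. The functions $-V_\la$ and
$-V$ solve the same problems for $\check H$.

\begin{definition}
We denote by $\mathcal S^-$ the set of pairs $(u,v)$ of bounded upper
semicontinuous functions on $\T^n$ such that, in the viscosity sense,
\begin{equation}\label{eq:S}
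v+H\big(x,-\nabla(u+sv)\big)\leq0\qquad\forall s\geq0 .
\end{equation}
We call $s\mapsto u+sv$ a \emph{sub-invariant half-line} with direction
$v$. The set $\mathcal S^+$ of \emph{super-invariant} half-lines is defined
with lower semicontinuous functions and the reverse inequality.
\end{definition}

If $(u,v)\in\mathcal S^-$, then $u-\|u\|+v/\la$ and $u-\|u\|+tv$ are
subsolutions of \eqref{eq:HJ} and \eqref{eq:evol}. As in \cite{CGMQ}, this
gives
\begin{equation}\label{eq:lower}
\la V_\la\geq v-2\la\|u\|,\qquad V(t,\cdot)\geq tv-2\|u\| .
\end{equation}
Elements of $\mathcal S^+$ give the symmetric upper bounds.

\section{Barriers}\label{sec:barriers}

\subsection{Games on translation spaces}

We need a class of state spaces which is stable under restriction to
irrational hyperplanes. A \emph{translation space} is a set $X$ with an
action $(x,h)\mapsto x+h$ of a Euclidean space $E$, with discrete
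stabilizers. It is locally compact for the distance
\[
d(x,y)=\inf\big(\{1\}\cup\{|h|:\ y=x+h\}\big).
\]
For a subspace $F\subset E$, let $X_F$ be the same set with the action
restricted to $F$. Distinct $F$-orbits are at distance $1$ in $X_F$. The
identity $X_F\to X$ is continuous, and a compact subset of $X_F$ is a
finite union of sets $x+P$ with $P\subset F$ compact.

A \emph{move} $m$ has a bounded uniformly continuous payoff $L_m:X\to\R$.
It is either a \emph{drift}, with velocity $f_m\in E$, or a \emph{jump},
given by a map $\tau_m:X\to X$ such that $\tau_m(x+h)=\tau_mx+h$. Its
\emph{gain} for a function $w$ at $(x,p)$ is, respectively,
\[
L_m(x)+\ip{f_m}{p}\qquad\text{or}\qquad L_m(x)+w(\tau_mx)-w(x).
\]
A \emph{game} is a finite family of finite sets of moves, called
\emph{options}. The maximizer picks an option, and the minimizer picks a
move in it. The family and the options are allowed to be empty.

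\begin{definition}
A function $w:X\to\R\cup\{-\infty\}$ is an \emph{$\eps$-subsolution at} $x$
if $w(x)=-\infty$, or if for every $p\in\partial^+w(x)$ there is an option
all of whose moves have gain at least $-\eps$. A \emph{barrier} is an upper
semicontinuous function $w$ such that $\dom w$ is compact and $w$ is
bounded on $\dom w$.
\end{definition}

We shall use the following immediate fact without comment. If $w\geq w_1$
on $X$, if $w(x)=w_1(x)$, and if $w_1$ is an $\eps$-subsolution at $x$,
then so is $w$.

\subsection{Flat contact sets}

\begin{proposition}[{\bf Flatness}]\label{pr:flat}
Let $R$ be a nonempty compact subset of a translation space $X$, and let
$v:X\to\R$ be continuous. For $h\in E$ set
\begin{equation}\label{eq:Phi}
\Phi(h)=\max_{x\in R}v(x+h),\qquad M(h)=\{x\in R:\ v(x+h)=\Phi(h)\}.
\end{equation}
If $\Phi$ is not constant on $O=\{|h|<\delta\}$, then there are $h\in O$
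and a nonzero $\nu\in\partial^+\Phi(h)$ such that $M(h)$ is compact in
$X_F$, where $F=\nu^\perp$.
\end{proposition}

\begin{proof}
\emph{Step 1: reduction to a convex function.} A \emph{window} consists of
an orthogonal splitting $E=E_1\oplus E_2$, a vector $q\in E_1$, and
nonempty convex open sets $O_i\subset E_i$ with $O_1+O_2\subset O$, such
that for each $y\in O_2$ the maximum
\[
\Psi(y)=\max_{l\in\overline{O_1}}\big\{\Phi(l+y)-\ip ql\big\}
\]
is attained only in $O_1$. The choice $E_1=O_1=\{0\}$, $O_2=O$ is a window.

In any window with $\dim E_1$ maximal, $\Psi$ is convex on $O_2$.
Otherwise there are a unit vector $e\in E_2$, a point
$y_0\in E_2\cap e^\perp$, a segment $y_0+[t_1,t_2]e\subset O_2$ and
$\mu\in\R$ such that $\Psi(y_0+te)-\mu t$ attains its maximum over
$[t_1,t_2]$ only at interior points. By continuity this remains true when
$y_0$ varies in a small ball of $E_2\cap e^\perp$. That ball, together with
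$E_1\oplus\R e$, $q+\mu e$ and $O_1+(t_1,t_2)e$, is a window of larger
dimension.

Fix a window with $\dim E_1$ maximal. If $E_1\neq\{0\}$, we may assume
$q\neq0$, after shrinking $O_2$ and perturbing $q$. If $E_1=\{0\}$, then
$\Phi$ is convex and nonconstant on $O$, and we take for $O_2$ a ball on
which $\Phi>\inf_O\Phi$. In both cases
\[
\nu(y):=q+\nabla\Psi(y)\neq0
\]
at every point $y\in O_2$ where $\Psi$ is differentiable.

Take a closed ball $D\subset O_2$. For $y\in D$ choose a maximizer $l(y)$
and set $h(y)=l(y)+y$. By compactness there is $\rho>0$ such that
$h(y)+\B_\rho\subset O_1+O_2$ for all $y\in D$. Write
$\sigma=\sigma_1+\sigma_2$ according to the splitting. For
$|\sigma|\leq\rho$ we have
\begin{equation}\label{eq:major}
\Phi(h(y)+\sigma)-\Phi(h(y))\leq
\Psi(y+\sigma_2)-\Psi(y)+\ip q{\sigma_1}.
\end{equation}
In particular $\nu(y)\in\partial^+\Phi(h(y))$ whenever $\nu(y)$ is defined.

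\smallskip
\emph{Step 2: monotonicity of the contact sets.} Cover $R$ by finitely many
sets $x_i+\B_{\rho/2}$, and let
$M_i(y)=\{\xi\in\B_{\rho/2}:x_i+\xi\in M(h(y))\}$. Let $\xi\in M_i(y)$ and
$\xi'\in M_i(y')$. Since $x_i+\xi'\in R$,
\[
\Phi(h(y)+\xi-\xi')\geq v(x_i+\xi+h(y))=\Phi(h(y)).
\]
So \eqref{eq:major} gives
\begin{equation}\label{eq:chord}
\Psi(y+\xi_2-\xi_2')-\Psi(y)+\ip q{\xi_1-\xi_1'}\geq0 .
\end{equation}
Exchange $(y,\xi)$ with $(y',\xi')$ and add the two inequalities. The terms
in $q$ cancel, so the projections $P_i(y)$ of $M_i(y)$ on $E_2$ satisfy
hypothesis \eqref{eq:mono} of Lemma~\ref{lem:convex} in the appendix.

Set $\Delta(y,z)=\Psi(y+z)+\Psi(y-z)-2\Psi(y)$. If $\Psi$ is differentiable
at $y$, convexity gives
$\Psi(y+z)-\Psi(y)\leq\ip{\nabla\Psi(y)}z+\Delta(y,z)$. Hence
\eqref{eq:chord} with $y'=y$ yields
\[
|\ip{\nu(y)}{\xi-\xi'}|\leq\Delta(y,\xi_2-\xi_2')
\qquad\forall\,\xi,\xi'\in M_i(y).
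\]
Let $y$ be the point given by Lemma~\ref{lem:convex}, or $y=0$ if
$E_2=\{0\}$. By the last inequality, $\ip{\nu(y)}{\cdot}$ takes finitely
many values on each compact set $M_i(y)$. This is the conclusion for
$h=h(y)$ and $\nu=\nu(y)$.
\end{proof}

\subsection{Construction of barriers}

\begin{theorem}\label{th:barrier}
Consider a game on a translation space $X$, an open set $U\subset X$ and a
compact set $C\subset U$. Let $u_j$ be bounded continuous functions on $X$
which are $0$-subsolutions on $U$. Suppose that $\la_ju_j\to v$ uniformly,
where $\la_j\to0^+$ and $v$ is uniformly continuous. Then, for all $\eps>0$
and $c_-<c_+$, there is a barrier $w$ which is an $\eps$-subsolution on $C$
and satisfies
\[
C\cap\{v\geq c_+\}\subset\dom w\subset\{v>c_-\}.
\]
\end{theorem}

\begin{proof}
We argue by induction on $\dim E$. The case $E=\{0\}$ is covered along the
way.

\smallskip
\emph{Step 1: choice of two levels.} Let $\gamma=(c_+-c_-)/5$. Fix
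$\delta\in(0,1)$ such that $C+\B_{3\delta}\subset U$ and
\begin{equation}\label{eq:mod}
|v(x+h)-v(x)|\leq\gamma,\qquad|L_m(x+h)-L_m(x)|\leq\eps/3
\qquad(|h|\leq2\delta)
\end{equation}
for all $x$ and $m$. Call $x\in C$ a \emph{peak} if $v(x+h)\leq v(x)$
whenever $|h|<\delta$. Two peaks at distance less than $\delta$ have the
same value, so $v$ takes finitely many values at peaks. Choose an interval
$[c_1,c_2]$, with $c_-+4\gamma<c_1<c_2<c_+$, which contains none of them.

Set $C_0=C\cap\{v\leq c_2\}$. Let $\mathcal W$ be the set of barriers which
are $\eps$-subsolutions on $C_0$ and whose domain lies in $\{v>c_-\}$. Let
$K$ be the union of the interiors of their domains, and let
$R=C_0\setminus K$, a compact set. Since $\mathcal W$ is stable under
finite maxima, each compact subset of $K$ is interior to the domain of a
single element of $\mathcal W$. A function equal to $0$ on a compact ball
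in $\{v>c_-\}\setminus C_0$, and to $-\infty$ elsewhere, belongs to
$\mathcal W$. Therefore
\begin{equation}\label{eq:K}
\{v>c_-\}\setminus R\subset K .
\end{equation}
In Steps 3--5 we shall prove that
\begin{equation}\label{eq:claim}
v<c_1\quad\text{on }R .
\end{equation}

\smallskip
\emph{Step 2: \eqref{eq:claim} implies the theorem.} Let $C^+$ be a compact
neighborhood of $C\cup\bigcup_m\tau_m(C)$. By \eqref{eq:K} and
\eqref{eq:claim}, the set $C^+\cap\{v\geq c_1\}$ is interior to $\dom w_0$
for some $w_0\in\mathcal W$. With $\bar c=(c_1+c_2)/2$ and $j$ large, set
\[
w=\max\{w_0,\ u_j-\bar c/\la_j\}\ \text{ on }\dom w_0,\qquad
w=-\infty\ \text{ elsewhere}.
\]
This is a barrier with the required domain. Let $x\in C\cap\dom w$. Below,
$o(1)$ refers to $j\to\infty$ and is uniform in $x$.

If $w(x)=w_0(x)$, then $v(x)\leq\bar c+o(1)$. So $x\in C_0$, and $w$ is an
$\eps$-subsolution at $x$.

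Otherwise $w(x)=u_j(x)-\bar c/\la_j$ and $v(x)\geq\bar c-o(1)$. Then $x$ is
interior to $\dom w$, and $\partial^+w(x)\subset\partial^+u_j(x)$. If a
jump $m$ has nonnegative gain for $u_j$ at $x$, then
$u_j(\tau_mx)\geq u_j(x)-\|L_m\|$. Hence $v(\tau_mx)\geq\bar c-o(1)$, so
that $\tau_mx\in\dom w$ and the gain for $w$ is nonnegative as well. Thus
$w$ is a $0$-subsolution at $x$.

\smallskip
\emph{Step 3: a flat contact set.} Suppose that \eqref{eq:claim} fails.
Then $\max_Rv\in[c_1,c_2]$, so a maximizer is not a peak. If $E=\{0\}$ this
is already a contradiction. Otherwise the function $\Phi$ in \eqref{eq:Phi}
is not constant on $\{|h|<\delta\}$. Let $h$, $\nu$, $F$ and $M=M(h)$ be
given by Proposition~\ref{pr:flat}, and set $c=\Phi(h)\geq c_1-\gamma$. We
shall show that $M\subset K$, which contradicts
$\varnothing\neq M\subset R$.

Choose $0<\theta<|\nu|/2$ such that $|\ip{f_m}\nu|\geq2\theta|f_m|$ for all
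drifts with $f_m\notin F$. As $\nu\in\partial^+\Phi(h)$, there are
$r\in(0,\delta)$ and a $C^1$ function $\phi$ with $\phi(0)=0$ such that, on
$\B_r$,
\[
|\phi|\leq\gamma/2,\qquad|\nabla\phi-\nu|\leq\theta,\qquad
\Phi(h+\sigma)<c+\phi(\sigma)\ \text{ for }\sigma\neq0 .
\]
Define
\[
\hat u_j(x)=\max_{|\sigma|\leq r}
\Big\{u_j(x+h+\sigma)-\frac{\phi(\sigma)}{\la_j}\Big\},\qquad
\hat v(x)=\max_{|\sigma|\leq r}\big\{v(x+h+\sigma)-\phi(\sigma)\big\}.
\]
Then $\la_j\hat u_j\to\hat v$ uniformly, $|\hat v-v|\leq3\gamma/2$, and
\begin{equation}\label{eq:touch}
\hat v=c\ \text{ on }M,\qquad\hat v<c\ \text{ on }R\setminus M .
\end{equation}
On $M$ the only maximizer for $\hat v$ is $\sigma=0$. So $M$ has an open
neighborhood $U'\subset C+\B_\delta$ on which all maximizers for $\hat v$,
and for $\hat u_j$ with $j$ large, satisfy $|\sigma|<r/2$. Consider the
convex cone $\mathcal C=\{\xi\in E:\ip\nu\xi\geq2\theta|\xi|\}$. Using
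$\sigma-\xi$ as a competitor at $x+\xi$, we obtain
\begin{equation}\label{eq:cone}
\hat v(x+\xi)\geq\hat v(x)+\tfrac12\ip\nu\xi
\qquad(x\in U',\ \xi\in\mathcal C\cap\B_{r/2}).
\end{equation}

\smallskip
\emph{Step 4: the reduced game.} Call a drift \emph{upward} if
$\ip{f_m}\nu>0$ and \emph{downward} if $\ip{f_m}\nu<0$. Delete every option
which contains a downward drift, and delete the upward drifts from the
remaining options. The result is a game on $X_F$. We claim that, for $j$
large, $\hat u_j$ is an $\eps/3$-subsolution of this reduced game on $U'$.

Let $x\in U'$, let $p\in\partial^+\hat u_j(x)$ in $X$, and let $\sigma$ be
a maximizer. Using the competitors $\sigma$ and $\sigma-\xi$ at $x+\xi$, we
find that $p\in\partial^+u_j(x+h+\sigma)$ and $p=\nabla\phi(\sigma)/\la_j$.
Since jumps commute with translations, \eqref{eq:mod} provides an option of
the original game whose gains for $\hat u_j$ at $(x,p)$ are all at least
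$-\eps/3$. A downward drift has
$\ip{f_m}p\leq\ip{f_m}\nu/(2\la_j)$, which tends to $-\infty$. So for large
$j$, independently of $x$ and $p$, this option contains no downward drift.

Now let $p'\in F$ belong to the superdifferential of $\hat u_j$ at $x$ in
$X_F$. Take $\chi\in C^1(F)$ with $\nabla\chi(0)=p'$ such that
$\hat u_j(x+e)-\chi(e)$ has a strict local maximum at $e=0$. Maximize
$\hat u_j(x+e+t\nu)-\chi(e)-it^2$ locally in $(e,t)\in F\times\R$, and let
$i\to\infty$. This gives $x_i\to x$ in $X$ and
$p_i\in\partial^+\hat u_j(x_i)$ whose projections on $F$ tend to $p'$.
Along a subsequence, the previous paragraph yields the same option at every
$(x_i,p_i)$. The gains in the reduced game depend only on the projection of
$p_i$, and $\hat u_j$ is continuous. Passing to the limit proves the claim.

Since $M$ is compact in $X_F$, it has a compact neighborhood $C'\subset U'$
in $X_F$. Let $C''$ be a compact neighborhood in $X_F$ of
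$C'\cup\bigcup_m\tau_m(C')$, and let $Y$ be $C''$ minus the $X_F$-interior
of $C'$. Then $Y$ is compact in $X$ and disjoint from $M$. By
\eqref{eq:touch} there is $\rho\in(0,r/2]$ such that
\begin{equation}\label{eq:side}
\big((Y\cap\{\hat v\geq c-\rho\})+\B_\rho\big)\cap R=\varnothing .
\end{equation}
Set $\kappa=\min\{\rho,\theta\rho/2,\gamma/2\}$. Apply the induction
hypothesis to the reduced game, with $\eps/3$ added to the payoffs. We get
a barrier $w'$ on $X_F$ which is a $2\eps/3$-subsolution of the reduced
game on $C'$, with
\[
M\subset\dom w'\subset\{\hat v>c-\kappa\}.
\]
These properties persist if we set $w'=-\infty$ outside $C''$, which we do.
Having an $X_F$-compact domain, $w'$ is also a barrier on $X$.

\smallskip
\emph{Step 5: thickening.} Let
\[
Q=\{\xi\in\mathcal C:\ip\nu\xi\leq2\theta\rho\}\subset\B_\rho,\qquad
Q_1=\{\xi\in\mathcal C:\ip\nu\xi=2\theta\rho\}.
\]
The compact set
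\[
Z=\big((Y\cap\dom w')+Q\big)\cup\big((C'\cap\dom w')+Q_1\big)
\]
is disjoint from $R$. For the first part this follows from \eqref{eq:side}.
On the second part $\hat v>c$, by \eqref{eq:cone}. Choose $\zeta$ in the
interior of $Q$ so small that $Z-\zeta$ is still disjoint from $R$. Choose
$s>0$ such that $s\ip\nu{f_m}\geq\|L_m\|$ for all upward drifts, and set
\[
w(x)=\max_{\xi\in Q}\big\{w'(x+\zeta-\xi)+s\ip\nu\xi\big\}.
\]
This is a barrier on $X$, and its domain $\dom w'+Q-\zeta$ contains $M$ in
its interior. On $\dom w'$ we have $v>c-2\gamma$. Hence
$v>c_1-4\gamma>c_-$ on $\dom w$.

We check that $w$ is an $\eps$-subsolution of the original game at each
$x\in\dom w\setminus(Z-\zeta)$. Let $p\in\partial^+w(x)$, let $\xi$ be a
maximizer, and set $y=x+\zeta-\xi$. By the definition of $Z$, we have
$y\in C'$ and $\xi\notin Q_1$. Keeping $\xi$ fixed, we see that the
projection of $p$ on $F$ belongs to the superdifferential of $w'$ at $y$ in
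$X_F$, and that
\[
w(\tau_mx)-w(x)\geq w'(\tau_my)-w'(y)\qquad\text{for every jump }m .
\]
By \eqref{eq:mod}, some reduced option therefore has all its gains for $w$
at $(x,p)$ at least $-\eps$. It remains to examine the upward drifts which
were deleted from this option. Such a drift has $f_m\in\mathcal C$, so
$\xi+tf_m\in Q$ for small $t>0$. Thus
$w(x+tf_m)\geq w(x)+ts\ip\nu{f_m}$. It follows that
$\ip{f_m}p\geq\|L_m\|$, and the gain is nonnegative.

By \eqref{eq:K}, the compact set $Z-\zeta$ lies in $K$, hence in $\dom w_1$
for some $w_1\in\mathcal W$. For $N$ large, $\max\{w,w_1+N\}$ coincides
with $w_1+N$ on $\dom w_1$, so it belongs to $\mathcal W$. Therefore
$M\subset K$. This contradiction proves \eqref{eq:claim}.
\end{proof}

\section{The vanishing discount limit in continuous time}\label{sec:cont}

\begin{proposition}\label{pr:level}
Let $H$ be polyhedral, and let $v^*$ be a uniform cluster point of
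$\la V_\la$ as $\la\to0^+$. For all $c<c'$ there is a barrier $w$ on $\T^n$
such that $\dom w\supset\{v^*\geq c'\}$ and
\begin{equation}\label{eq:level}
c+H(x,-p)\leq0\qquad\forall x\in\dom w,\ \forall p\in\partial^+w(x).
\end{equation}
\end{proposition}

\begin{proof}
Let $\la_jV_{\la_j}\to v^*$ and $\eps=(c'-c)/6$. Take a finite Hamiltonian
within $\eps$ of $H$, with data $A,B,f,L$. Define a game with one option
for each $b\in B$. This option consists of the drifts $f(a,b)$, $a\in A$,
with payoffs $L(\cdot,a,b)-c-2\eps$. For large $j$, $V_{\la_j}$ is a
$0$-subsolution on $U=\{v^*>c+4\eps\}$. Apply Theorem~\ref{th:barrier} with
$c_-=c+5\eps$, $c_+=c'$ and $C=\{v^*\geq c_-\}$. The resulting barrier has
its domain in $C$, so it is an $\eps$-subsolution everywhere. This implies
\eqref{eq:level}.
\end{proof}

\begin{theorem}[{\bf Existence and characterization}]\label{th:cont}
Let $H$ be polyhedral. For instance, let $H$ be given by \eqref{eq:H} with
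$L$ continuous, and with either $A,B$ finite, or $A,B$ polytopes and $f$
affine. Then $\la V_\la$ as $\la\to0^+$, and $V(t,\cdot)/t$ as
$t\to\infty$, converge uniformly on $\T^n$ to the same function $v^*$, and
\begin{equation}\label{eq:formula}
v^*(x)=\sup\{v(x):(u,v)\in\mathcal S^-\}
=\inf\{v(x):(u,v)\in\mathcal S^+\}.
\end{equation}
Moreover, in each of the two classes, $v^*$ is a uniform limit of
directions $v$ which take finitely many values.
\end{theorem}

\begin{proof}
Let $v^*$ be any uniform cluster point of $\la V_\la$, and let $\eps>0$.
Set $c_0=-\max_xH(x,0)$, so that $v^*\geq c_0$. Set $c_i=c_0+i\eps$ for
$i\leq N$, where $c_N\geq\max v^*$. Let $w_0=0$. For $i\geq1$, let $w_i$ be
given by Proposition~\ref{pr:level} with $c=c_i$ and $c'=c_i+\eps$. Define
\begin{equation}\label{eq:stack}
i(x)=\max\{i:\ x\in\dom w_i\},\qquad v(x)=c_{i(x)},\qquad
W_s=\max_i\,(w_i+sc_i).
\end{equation}
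The functions $v$ and $W_s$ are bounded and upper semicontinuous, and
$v\geq v^*-2\eps$. Each $w_i$ is bounded on its domain. So there is $s_0$
such that, for all $s\geq s_0$ and all $x$, the maximum defining $W_s(x)$
is attained at $i(x)$. Consequently $W_{s_0+s}=W_{s_0}+sv$ and
$\partial^+W_{s_0+s}(x)\subset\partial^+w_{i(x)}(x)$ for $s\geq0$. By
\eqref{eq:level}, $(W_{s_0},v)\in\mathcal S^-$.

By Lemma~\ref{lem:poly}$(b)$, the same argument applies to $\check H$ and
$-v^*$. It gives an element of $\mathcal S^+$ whose direction is at most
$v^*+2\eps$. As $\eps$ is arbitrary, \eqref{eq:lower} and its counterpart
for $\mathcal S^+$ prove both convergence statements. They then show that
every direction in $\mathcal S^-$ is at most $v^*$, and that every
direction in $\mathcal S^+$ is at least $v^*$. The remaining assertions
follow.
\end{proof}

\begin{corollary}[{\bf Uniform value}]\label{cor:unif}
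Let $L$ be continuous. Let $A,B$ be finite, or let them be polytopes with
$f$ affine. Assume Isaacs' condition, that the minimum and the maximum in
\eqref{eq:H} commute. For all $x\in\T^n$ and $\eps>0$, there are a
nonanticipating strategy of the maximizer and a constant $K$ such that,
against every control $a(\cdot)$,
\[
\int_0^tL\big(X(s),a(s),b(s)\big)\,ds\geq t\,(v^*(x)-\eps)-K
\qquad\forall t\geq0 .
\]
The symmetric statement holds for the minimizer.
\end{corollary}

\begin{proof}
Take a barrier $w$ satisfying \eqref{eq:level} with $c=v^*(x)-\eps/2$ and
$x\in\dom w$. For $\delta\in(0,1)$, the function
$w^\delta(y)=\max_h\{w(y+h)-|h|/\delta\}$ is Lipschitz and lies above $w$.
With $c_0$ as above and $N$ large, $\max\{w+tc,\,tc_0-N\}$ is a subsolution
of the evolution equation with initial datum $w^\delta$. So the solution at
time $1$ is at least $w+c$.

This solution is the value of the game on $[0,1]$ with terminal cost
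$w^\delta$ \cite{ES,BCD}. Hence, from each $y\in\dom w$, the maximizer has
a strategy such that every resulting trajectory $Y$ satisfies
\[
\int_0^1L(Y,a,b)\,ds+w(Y(1)+h)-|h|/\delta\geq w(y)+c-\delta
\]
for some $h$. In particular $Y(1)+h\in\dom w$ and $|h|\leq K_0\delta$,
where $K_0$ depends only on $w$, $c$ and $L$.

Use such strategies on the intervals $[k,k+1]$, with $2^{-k}\delta$ in
place of $\delta$. Each time, restart the fictitious trajectory $Y$ from
the corrected endpoint. The inequalities telescope, so the fictitious
payoff up to time $t$ is at least $tc-K$. Since $f$ does not depend on the
state, the true trajectory stays within $2K_0\delta$ of $Y$. For small
$\delta$, the two running payoffs differ by at most $\eps/2$.
\end{proof}

\section{Mean payoff of discrete time games}\label{sec:disc}

Let $S=\T^n\times I$, where $I$ is finite. Let $A,B$ be finite and let $L$
be continuous on $S\times A\times B$. We consider the operator \eqref{eq:T}
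with
\begin{equation}\label{eq:tau}
\tau_{ab}(y,i)=\big(y+g(i,a,b),\ j(i,a,b)\big),
\end{equation}
where $g(i,a,b)\in\T^n$ and $j(i,a,b)\in I$ are arbitrary. At each stage
the maximizer chooses $b$, and the minimizer sees $b$ and chooses $a$. For
$n=0$ these are the mean payoff games of \cite{EM}.

The $k$-stage value is $T^k(0)$, and the discounted value is the solution
of $v_\alpha=T((1-\alpha)v_\alpha)$. Both $T^k(0)/k$ and $\alpha v_\alpha$
inherit the modulus of continuity of $L$. In this section $\mathcal S^-$ is
the set of pairs $(u,v)$ of bounded upper semicontinuous functions with
$T(u+sv)\geq u+(s+1)v$ for all $s\geq0$, and $\mathcal S^+$ is defined
symmetrically.

\begin{theorem}\label{th:disc}
Under these assumptions, $\alpha v_\alpha$ as $\alpha\to0^+$, and
$T^k(0)/k$ as $k\to\infty$, converge uniformly to the same function $v^*$,
and \eqref{eq:formula} holds. For each $\eps>0$ there are stationary
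strategies $b(x)$ and $a(x,b)$ and a constant $K$ with the following
property. For every initial state $x$ and every $k$, the first guarantees a
$k$-stage payoff at least $k(v^*(x)-\eps)-K$, and the second a $k$-stage
payoff at most $k(v^*(x)+\eps)+K$.
\end{theorem}

\begin{proof}
Let $\alpha_jv_{\alpha_j}\to v^*$ uniformly, with $\alpha_j\to0^+$, and set
$u_j=(1-\alpha_j)v_{\alpha_j}$. Both $\alpha_ju_j$ and $Tu_j-u_j$ tend
uniformly to $v^*$. Given $c<c'$, argue as in Proposition~\ref{pr:level},
with the jumps $\tau_{ab}$ in place of drifts. We get a barrier $w$ such
that $\dom w\supset\{v^*\geq c'\}$, and
\begin{equation}\label{eq:leveld}
Tw\geq w+c
\end{equation}
at every point where $\partial^+w$ is nonempty. For $x\in\dom w$,
maximizing $w(x+\xi)-l|\xi|^2$ produces such points $x_l\to x$, with
$w(x_l)\geq w(x)$. Since $Tw$ is upper semicontinuous, \eqref{eq:leveld}
holds everywhere.

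Take $c_0=\min L$, and define $c_i$, $w_i$, $i(x)$, $v$, $W_s$ and $s_0$ as
in the proof of Theorem~\ref{th:cont}. By \eqref{eq:leveld},
$TW_s\geq W_{s+1}$. So $(u,v)\in\mathcal S^-$ for $u=W_{s_0}$, and
$v\geq v^*-2\eps$. For any element of $\mathcal S^-$, the function
$z=u-\|u\|+v/\alpha$ satisfies $T((1-\alpha)z)\geq z$, and
$T^ku\geq u+kv$. This gives the bounds of \cite{CGMQ},
\[
\alpha v_\alpha\geq v-2\alpha\|u\|,\qquad T^k(0)\geq kv-2\|u\| .
\]
The operator $u\mapsto-T(-u)$ is again of the form \eqref{eq:T}, its
maximizer choosing a map $B\to A$. Convergence and \eqref{eq:formula} now
follow as in Theorem~\ref{th:cont}.

At the state $x$, let the maximizer play an action which attains the
maximum in $Tw_{i(x)}(x)$. By \eqref{eq:leveld}, the index $i(\cdot)$ never
decreases along the play. While it is constant, the inequalities
\eqref{eq:leveld} telescope. So the $k$-stage payoff is at least
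$kv(x)-2\sum_i\sup_{\dom w_i}|w_i|$. Since $\eps$ is arbitrary, this is the
assertion for the maximizer. The minimizer is treated in the same way.
\end{proof}

Recall that a game has a \emph{uniform value} $v^*$ if, for all $x$ and
$\eps>0$, each player has one strategy which guarantees the average payoff
$v^*(x)$, up to $\eps$, in all sufficiently long horizons.

\begin{corollary}\label{cor:comm}
Let $S$ be a compact metric space, let $A,B$ be finite and let $L$ be
continuous. If the maps $\tau_{ab}:S\to S$ in \eqref{eq:T} are nonexpansive
and commute with each other, then the game has a uniform value $v^*$.
Moreover, $\alpha v_\alpha$ and $T^k(0)/k$ converge uniformly to $v^*$.
\end{corollary}

\begin{proof}
Enumerate the maps as $\tau_1,\dots,\tau_d$ and fix $x\in S$. The current
state is $\tau^zx=\tau_1^{z_1}\cdots\tau_d^{z_d}x$, where $z\in\N^d$ counts
the past moves. The closure $\Sigma_i$ of the powers of $\tau_i$ in the
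uniform topology is compact. Apply the Stone--Weierstrass theorem on
$\prod_i\Sigma_i$. It shows that $z\mapsto L(\tau^zx,a,b)$ is a uniform
limit of finite sums of products $\prod_i\psi_i(\tau_i^{z_i})$, with
$\psi_i\in C(\Sigma_i)$.

The translates of the sequence $k\mapsto\psi_i(\tau_i^k)$ are relatively
compact in $\ell^\infty(\N)$. By Fr\'echet's theorem \cite{Fr}, such a
sequence is the sum of an almost periodic sequence and a sequence tending
to zero. It is thus uniformly approximated by a trigonometric polynomial
plus a finitely supported sequence. Hence, for each $\eps>0$, there are
integers $N,n$, a homomorphism $\Theta:\Z^d\to\T^n$ and a continuous
function $\tilde L$ such that
\[
|L(\tau^zx,a,b)-\tilde L(\Theta z,\,z\wedge N,\,a,b)|\leq\eps
\qquad\forall z,a,b,
\]
where $z\wedge N$ is the coordinatewise minimum. The pair
$(\Theta z,z\wedge N)$ evolves by maps of the form \eqref{eq:tau}, with
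$I=\{0,\dots,N\}^d$.

So, along every play, the stage payoffs are within $\eps$ of those of a
game covered by Theorem~\ref{th:disc}. Letting $\eps\to0$ gives the uniform
value at $x$, and both limits at $x$. The convergence is uniform, because
$\alpha v_\alpha$ and $T^k(0)/k$ are equicontinuous.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}
Exact invariant half-lines need not exist in Theorem~\ref{th:disc}. They
would make $T^k(0)-kv^*$ bounded. This already fails without players, for
an irrational rotation and a continuous $L$ of mean zero with unbounded
Birkhoff sums.
\end{example}

\begin{example}
For one player, sub-invariance is equivalent to the two separate
inequalities $Tu\geq u+v$ and $\hat Tv\geq v$, where $\hat T$ is the
operator with zero payoffs \cite{CGMQ}. For games, these cannot replace
sub-invariance in \eqref{eq:formula}. Take
$T(u_1,u_2)=(\max\{u_1,u_2\},u_2)$, so that $v^*=0$. Both inequalities hold
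for $v=(c,0)$ and $u=(0,c)$, for every $c>0$.
\end{example}

The last example shows that polyhedrality cannot be dropped from
Theorem~\ref{th:cont}. The device of favoring the two players at
alternating scales comes from \cite{Vi,Zi}.

\begin{example}\label{ex:counter}
Let $\eps_j=2^{-j^2}$ and $\la_j=(\eps_j\eps_{j+1})^{1/2}$. Set
\[
G(t)=\sum_{j\geq1}(-1)^j\big(\eps_j/2-|t-\eps_j|\big)^+,\qquad
g(p)=|p_2|\,G(|p_1/p_2|),\qquad g(p_1,0)=0 .
\]
The function $g$ is Lipschitz, even and positively homogeneous. Write $[t]$
for the distance from $t$ to $\Z$. Choose a continuous
$\ell:\T^2\to[-1,1]$ such that $\ell(x+(\frac12,\frac12))=-\ell(x)$ and
\[
\ell=1\quad\text{on}\quad
\{[x_2]\geq\tfrac38\}\cup\{x_1=\tfrac12,\ [x_2]\geq\tfrac3{16}\}.
\]
By \cite{ES}, $H(x,p)=-g(p)-\ell(x)$ has the form \eqref{eq:H} with compact
control sets. The function $z=\la V_\la$ solves $z=\ell+g(\nabla z)/\la$.

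Take $\psi\in C^1(\R)$ equal to $-1$ on $(-\infty,\frac15]$ and to $1$ on
$[\frac25,\infty)$, with $\psi'>0$ in between and $\psi(\frac14)=\frac12$.
For large even $j$, set $z_j(x)=\psi(t)$, where $t=[x_2]+\eps_j[x_1]$. Let
$p\in\partial^+z_j(x)$. If $t\notin(\frac15,\frac25)$, then $p=0$ and
$z_j\leq\ell$ at $x$. Otherwise $x_1\neq0$, $|p_2|=\psi'(t)$, and there are
two cases.
\begin{itemize}
\item If $x_1=\frac12$, then $\ell(x)=1$ and $|p_1|\leq\eps_j|p_2|$. So
$g(p)/\la_j\geq-\|\psi'\|\eps_{j+1}/\la_j=o(1)$.
\item If $x_1\neq\frac12$, then $g(p)/\la_j=\psi'(t)\eps_j/(2\la_j)\geq0$.
This exceeds $2$ unless $t$ is within $o(1)$ of $\frac15$ or $\frac25$, and
in that case $z_j\leq\ell+o(1)$.
\end{itemize}
Thus $z_j-o(1)$ is a subsolution, and $\la_jV_{\la_j}\geq\frac12-o(1)$ on
$\{[x_2]=\frac14\}$. For odd $j$, the same argument applies to
$-V_{\la_j}(\cdot+(\frac12,\frac12))$, which solves the equation with $-G$.
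It gives $\la_jV_{\la_j}\leq-\frac12+o(1)$ on the same set. Hence
$\la V_\la$ does not converge. \qed
\end{example}

\section{Appendix: a covering lemma for convex functions}

Condition \eqref{eq:mono} below is the monotonicity of optimal transport
with a convex cost \cite{GM}. For strictly convex costs it prevents the
midpoints of transport segments from colliding. We turn this into a volume
bound, with no smoothness or strict convexity. The selection of caps
follows the idea of economic cap coverings \cite{ELR,BL}. We write $|P|$
for the Lebesgue measure of a set $P$, and
$\Delta(y,z)=\Psi(y+z)+\Psi(y-z)-2\Psi(y)$ as before.

\begin{lemma}\label{lem:convex}
Let $D\subset\R^d$ be a closed ball of positive radius, $d\geq1$, and let
$\Psi$ be convex on a neighborhood of $D+\B_\rho$. For $i$ in a finite set
$I$ and $y\in D$, let $P_i(y)\subset\B_{\rho/2}$ be sets such that
\begin{equation}\label{eq:mono}
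\Psi(y+x-x')+\Psi(y'+x'-x)\geq\Psi(y)+\Psi(y')
\qquad\forall x\in P_i(y),\ x'\in P_i(y').
\end{equation}
Then there is a point $y\in D$ at which $\Psi$ is differentiable, and for
which no $P_i(y)$ contains an infinite set whose distinct elements all
satisfy $\Delta(y,x-x')>0$.
\end{lemma}

\begin{proof}
Suppose not, and fix an integer $N$. Let $G_\eps$ be the set of $y\in D$
such that some $P_i(y)$ contains $N$ points with pairwise
$\Delta(y,x-x')>2\eps$. As $\eps\downarrow0$, these sets increase to a set
of full measure. So their outer measure tends to $|D|$. We shall deduce a
bound on $N$.

\smallskip
\emph{Step 1: caps.} An \emph{$\eps$-cap} is a set
$\{y\in D:\Psi(y)-\ell(y)<\eps\}$, where $\ell$ is affine and
$\ell\leq\Psi$ on $D$. Caps are convex and relatively open. Let
$\mu_\eps(y)$ be the supremum of the volumes of the $\eps$-caps which
contain $y$. It is lower semicontinuous in $y$ and nondecreasing in $\eps$.
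Since $\Psi$ is Lipschitz, there is $c>0$ with
$c\eps^d\leq\mu_\eps\leq|D|$ for $\eps\leq1$.

Set $\Lambda=6d+7$. The means over $D$ of
$\log(\mu_{\Lambda\eps}/\mu_\eps)$, for
$\eps=\Lambda^{-1},\dots,\Lambda^{-k}$, have sum at most
$kd\log\Lambda+O(1)$. So there are arbitrarily small $\eps$ for which this
mean is at most $(d+1)\log\Lambda$. We consider only such $\eps$. By
Markov's inequality, the set
\[
D_\eps=\{y\in D:\ \mu_{\Lambda\eps}(y)\leq\Lambda^{2d+2}\mu_\eps(y)\}
\]
has measure at least $|D|/2$.

For each $y\in D_\eps$, choose an $\eps$-cap $K\ni y$ with
$|K|\geq\mu_\eps(y)/2$. By John's theorem there are a point $o$ and an
ellipsoid $S$ centered at the origin such that
$o+S\subset\overline K\subset o+dS$. Call $o+\frac12S$ the \emph{core} of
$K$. Since $0\leq\Psi-\ell\leq\eps$ on $\overline K$,
\begin{equation}\label{eq:core}
\Delta(y',\sigma)\leq2\eps
\qquad(y'\in o+\tfrac12S,\ \sigma\in\tfrac12S).
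\end{equation}

Call two chosen caps \emph{adjacent} if they lie in a common
$\Lambda\eps$-cap. A $\Lambda\eps$-cap containing $K$ contains $y$, so its
volume is at most $2\Lambda^{2d+2}d^d|S|$. Its closure is convex and
contains $o+S$. The convex hull of the unit ball and a point at distance
$t$ has volume at least $t$ times a dimensional constant. Hence every cap
adjacent to $K$ lies in $o+r_dS$, where $r_d$ depends only on $d$.

\smallskip
\emph{Step 2: a test for adjacency.} Let $y_1,y_2$ lie in the cores of
chosen caps $K_1,K_2$, with ellipsoids $S_1,S_2$. Set $\bar y=(y_1+y_2)/2$.
Subtract from $\Psi$ a supporting affine function at $\bar y$, and call the
result $\psi$. Thus $\psi\geq0$ and $\psi(\bar y)=0$. Set
$J=\psi(y_1)+\psi(y_2)$.

\emph{If $J\leq2\eps$, then $K_1$ and $K_2$ are adjacent.} Indeed, for
$k=1,2$ there is an affine function $A$ with $0\leq\psi-A\leq\eps$ on
$\overline{K_k}$. So $A\geq-\eps$ on this set, and $A(y_k)\leq2\eps$. For
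$z\in K_k$, the point $z^*=y_k-(z-y_k)/(2d+1)$ lies in $\overline{K_k}$.
Therefore
\[
\psi(z)\leq\eps+(2d+2)A(y_k)-(2d+1)A(z^*)\leq(6d+6)\eps<\Lambda\eps .
\]
In particular, caps whose cores meet are adjacent.

\emph{If $x_k\in P_i(y_k)$ for the same $i$, and the two sets
$x_k+\frac12y_k+\frac18S_k$ meet, then $K_1$ and $K_2$ are adjacent.}
Indeed, in that case
$x_1-x_2=\frac12(y_2-y_1)-\frac12\bar\sigma$, where
$\bar\sigma=(\sigma_1+\sigma_2)/2$ and $\sigma_k\in\frac12S_k$. By
\eqref{eq:mono}, convexity and \eqref{eq:core},
\begin{align*}
J&\leq\psi(\bar y+\tfrac12\bar\sigma)+\psi(\bar y-\tfrac12\bar\sigma)
\leq\tfrac12\big[\psi(\bar y+\bar\sigma)+\psi(\bar y-\bar\sigma)\big]\\
&\leq\tfrac14\sum_{k=1,2}\big[\psi(y_k+\sigma_k)+\psi(y_k-\sigma_k)\big]
\leq\tfrac12J+\eps .
\end{align*}
Hence $J\leq2\eps$.

\smallskip
\emph{Step 3: counting.} Take a maximal family $(K_k)$ of pairwise
nonadjacent chosen caps. It is finite, because the cores are disjoint and
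their volumes are bounded below. By maximality and Step 1, the sets
$o_k+r_dS_k$ cover $D_\eps$. So $\sum_k|S_k|\geq|D|/(2r_d^d)$. The cores
which miss $G_\eps$ have total volume tending to zero with $\eps$. After
discarding them, we still have $\sum_k|S_k|\geq|D|/(4r_d^d)$ if $\eps$ is
small.

In each remaining core choose $y_k\in G_\eps$. Choose also an index $i_k$
and points $x_{k1},\dots,x_{kN}\in P_{i_k}(y_k)$ as in the definition of
$G_\eps$. Consider the sets
\[
x_{kl}+\tfrac12y_k+\tfrac18S_k\ \subset\
\Omega:=\B_{\rho/2}+\tfrac12D+\tfrac18(D-D).
\]
Two of them with the same $k$ are disjoint, by \eqref{eq:core}. Two of them
with different $k$ and the same index $i_k$ are disjoint, by Step 2.
Therefore
\[
N\,8^{-d}\,\frac{|D|}{4r_d^d}\leq\operatorname{card}(I)\,|\Omega| .
\]
This is false for large $N$.
\end{proof}

\end{document}
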